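# Spatial Diffusion for Online Disturbance Covariance Estimation: Sharp Learning Exponents for Periodic Fields under Uniform Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cell-wise covariance estimator with spatial diffusion that Yoon and Kim use in adaptive Model Predictive Path Integral (MPPI) control. We ask how fast it can learn when its cells, kernel and step sizes are all chosen optimally. The covariance field is static and periodic on $\mathbb R^n$, $n\ge2$, with Hölder smoothness $1<\gamma\le2$. When the visited states are independent and uniform, we prove that the best time-averaged error over $T$ steps is $T^{-1/a}$, up to a factor $\log T$, where
$$a=2+n/\gamma+\vartheta\,(1-1/\gamma).$$
Here $\vartheta=n$ without diffusion, $\vartheta=n-2$ for equal cells with detailed balance and harmonic steps, $\vartheta=(n-2)/n$ for arbitrary cells with detailed balance, and $\vartheta=(n-2)/(n+1)$ for arbitrary cells and kernels. The lower bounds cover all data-independent designs in each class, with steps at most $c/\log T$ if the recursion includes a projection. Thus, for $n\ge3$, unequal cells are polynomially better than the equal-cell class although the problem is spatially homogeneous, detailed balance has a polynomial cost, and no such design reaches the classical exponent $\vartheta=0$. The best design keeps its rate under every causal controller, without any ergodicity assumption or knowledge of the visitation measure.

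## I. Introduction

MPPI control [1] ties its sampling covariance to its control penalty, so it needs a model of the process noise. Yoon and Kim [2] learn a spatially varying noise covariance online. They store one matrix per cell, move the matrix of the visited cell toward the newest residual second moment, and diffuse the matrices between cells. The kernel is required to satisfy detailed balance with respect to the visitation measure. The expected error at the current state is, up to a constant, the adaptation penalty in their stability certificate.

Their analysis shows that diffusion does not obstruct convergence, but it does not show that diffusion helps. The bound has a bias term that grows with the diffusion weight and with the reciprocal of the smallest cell probability. No term records a reduction in variance. Read as design advice, it favors equally visited cells and no diffusion.

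This paper asks how much diffusion can gain over simply using coarser cells, and whether detailed balance gives up any of that gain. We answer both questions at the level of exponents, for static periodic fields of smoothness $1<\gamma\le2$ in dimension $n\ge2$. There are three contributions.

1. **Limits of diffusion designs (Theorem 1).** Under independent uniform exploration, we prove a lower bound for each of the four classes in Table I. The largest class allows arbitrary measurable cells, directed, long-range and time-varying kernels, and arbitrary step schedules. Designs must be fixed before the data are seen, and projected designs must use small steps.

2. **Matching designs (Theorem 2).** In the same setting, each bound is attained up to a factor $\log T$ by the projected recursion of [2], with a fixed kernel and harmonic steps. For $n\ge3$, the two best designs collect data on a vanishing fraction of the state space and pass it to much smaller cells elsewhere.

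3. **Closed-loop guarantee (Theorem 3).** With nondegenerate Gaussian noise, the best design has the same rate for every plant and every causal controller. This includes MPPI driven by the estimate itself.

## II. Related Work

**Covariance adaptation in MPPI.** The estimator and the error criterion come from [2], which treats a fixed partition and a Lipschitz, slowly drifting field. Ito, Honda and Wasa [3] study how the exploration covariance affects closed-loop stability. Our subject is the estimation error, and we use no stability result from these papers.

**Streaming estimation on graphs.** The closest performance analysis is that of Nassif, Vlaski, Richard and Sayed [4]. For Laplacian-regularized stochastic approximation on a given undirected graph, they express the small-step steady-state error through the Laplacian spectrum. Our Fourier calculation in Lemma 5 is of the same kind. Bamieh et al. [5] find dimension-dependent limits for local, translation-invariant feedback on lattices. We optimize over the graph and the cells, so no fixed spectrum or symmetry is available for the lower bounds.

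**Nonparametric regression.** The classical sample-complexity exponent is $2+n/\gamma$ [6]. Batch Laplacian smoothing is minimax over first-order Sobolev classes in dimensions up to three, and up to a logarithm in dimension four, on grids [7] and on neighborhood graphs [8]. Those results concern a different estimator on prescribed graphs. We know of no earlier lower bound over all partitions and kernels for the online recursion.

**Probabilistic tools.** Representing repeated averaging by a backward walk is a standard duality [9]. Testing positive operators on trigonometric functions goes back to Korovkin [10]. Our count of martingale displacements is a variant of the jump inequalities of Lépingle [11]. Nonreversibility is known to accelerate mixing [12]; here it changes a statistical exponent.

### Paper Organization

Section III defines the designs and assumptions. Section IV develops the backward walk (IV-A), the lower bounds (IV-B), the matching designs (IV-C) and the closed-loop result (IV-D). Section V compares the exponents, and Section VI discusses their scope.

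## III. Problem Setup and Notation

Consider the system
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad w_k\mid\mathcal F_k\sim\mathcal N\bigl(0,\Sigma_w(x_k)\bigr),\tag{1}$$
on $\mathbb R^n$, $n\ge2$. The sigma-algebra $\mathcal F_k$ contains the states and the possibly randomized controls up to time $k$. The map $f$ is known, so $w_k$ is observed at time $k+1$. The field $\Sigma_w$ is $\mathbb Z^n$-periodic. We identify $x_k$ with its class in $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and take $x_0$ uniform on $\mathbb T^n$.

Fix $0<\mu_{\rm lo}<\mu_{\rm hi}$ and $0<2\delta<\mu_{\rm hi}-\mu_{\rm lo}$. Set $\bar\mu=(\mu_{\rm lo}+\mu_{\rm hi})/2$ and
$$\Theta=\{\Sigma:\mu_{\rm lo}I\preceq\Sigma\preceq\mu_{\rm hi}I\},\qquad\Theta_0=\{\Sigma:(\mu_{\rm lo}+\delta)I\preceq\Sigma\preceq(\mu_{\rm hi}-\delta)I\}.$$

### A. Estimator Designs

Partition $\mathbb T^n$ into measurable cells $C_1,\dots,C_S$ of volumes $p_s>0$, and let $s(x)$ be the cell containing $x$. Absorbing the diffusion weight into the kernel, the recursion of [2] is
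$$\hat\Sigma^{(k+1)}_s=\Pi\Bigl(\hat\Sigma^{(k)}_s+\alpha_k\Bigl[\mathbf 1[x_k\in C_s]\bigl(w_kw_k^\top-\hat\Sigma^{(k)}_s\bigr)-(\mathcal L_k\hat\Sigma^{(k)})_s\Bigr]\Bigr),\tag{2}$$
where $(\mathcal L_kX)_s=\sum_{s'\ne s}\kappa_k(s,s')(X_s-X_{s'})$.

A *design* for horizon $T$ consists of a partition, kernels $\kappa_k\ge0$, steps $\alpha_k\ge0$, initial values in $\Theta_0$, and a map $\Pi$. These are deterministic, and they may depend on $T$ and on the constants of the problem.

**Design Requirement 1 (Admissibility).** For all $s$ and $k$,
$$\alpha_k\Bigl(1+\sum_{s'\ne s}\kappa_k(s,s')\Bigr)\le1.\tag{3}$$
Either $\Pi$ is the identity, or $\Pi$ is the Frobenius projection onto $\Theta$ and $\alpha_k\le c_\Theta/\log T$ for all $k$. The constant $c_\Theta$ is fixed in Lemma 1.

Condition (3) is the convexity condition of [2]. All designs below are admissible. A design has *detailed balance* if $p_s\kappa_k(s,s')=p_{s'}\kappa_k(s',s)$ throughout. It has *harmonic steps* if $\alpha_k=\bar\alpha/(k+k_0)$ with $\bar\alpha,k_0>0$.

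### B. Assumptions

**Assumption 1 (Smooth Static Field).** Fix $1<\gamma\le2$ and $L>0$. The field belongs to the class $\mathcal H$ of maps $\mathbb T^n\to\Theta_0$ whose gradient is bounded by $L$ and is $(\gamma-1)$-Hölder with constant $L$.

**Assumption 2 (Uniform Exploration).** The pairs $(x_k,w_k)$ are i.i.d., and $x_k$ is uniform on $\mathbb T^n$.

**Remark 1 (Role of Assumption 2).** The assumption holds for (1) with $f(x,u)=u$ and independent inputs uniform on $[0,1)^n$. It makes $p_s$ the stationary visitation probability of cell $s$. Theorem 3 does not use it.

### C. Criterion and Notation

We measure a design by
$$\mathcal R_T=\sup_{\Sigma_w\in\mathcal H}\ \frac1T\sum_{k=1}^T\mathbb E\bigl\|\hat\Sigma^{(k)}_{s(x_k)}-\Sigma_w(x_k)\bigr\|,\tag{4}$$
where $\|\cdot\|$ is the Frobenius norm. Up to a constant, this is the worst-case time average of the adaptation penalty of [2], with one change. We compare with $\Sigma_w(x_k)$ instead of a cell representative, so that coarse cells are charged for their discretization error. Put
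$$a(\vartheta)=2+\frac n\gamma+\vartheta\Bigl(1-\frac1\gamma\Bigr).\tag{5}$$

**Table I. Design classes.**

| Class | Restriction | $\vartheta$ |
|---|---|---|
| $\mathcal D_{\rm none}$ | $\kappa_k\equiv0$ | $n$ |
| $\mathcal D_{\rm eq}$ | equal volumes, detailed balance, harmonic steps | $n-2$ |
| $\mathcal D_{\rm rev}$ | detailed balance | $(n-2)/n$ |
| $\mathcal D_{\rm all}$ | none | $(n-2)/(n+1)$ |

Positive constants $c,C$ may change between occurrences. They depend only on $n,\gamma,L,\mu_{\rm lo},\mu_{\rm hi},\delta$, as do the constants in $\asymp$ and the meaning of "large $T$." For a function $g$, let $\|g\|_\gamma$ be the sum of $\sup|g|$, $\sup|\nabla g|$ and the $(\gamma-1)$-Hölder constant of $\nabla g$. For $\mathcal W\subset\mathbb T^n\times\{1,\dots,T\}$, let $|\mathcal W|$ be the sum of the volumes of its time slices.

## IV. Main Results

### A. Backward Walk Representation

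We first remove the projection from the analysis.

**Lemma 1 (Inactive Projection).** *There is $c_\Theta>0$ with the following property for large $T$. Suppose that Assumption 1 holds, that $\alpha_k\le c_\Theta/\log T$, and that either Assumption 2 holds or $S\le T^{n+1}$. Then the projected and unprojected recursions, driven by the same data, agree up to time $T$ with probability at least $1-T^{-4}$. Under Assumption 2, their values of $\mathcal R_T$ differ by at most $CT^{-2}$.*

*Proof.* For the unprojected recursion and a unit vector $z$, put
$$V_k(s)=\exp\bigl(t\,(z^\top\hat\Sigma^{(k)}_sz-\mu_{\rm hi}+\delta/2)\bigr).$$
If $t\alpha_k\le c$, the $\chi^2$ moment generating function gives
$$\mathbb E\bigl[e^{t\alpha_k(z^\top w_k)^2}\mid\mathcal F_k\bigr]\le e^{t\alpha_k(\mu_{\rm hi}-\delta/2)}.$$
By (3) and convexity of the exponential,
$$\mathbb E[V_{k+1}(s)\mid\mathcal F_k]\le((I-\alpha_k\mathcal L_k)V_k)(s)+1.$$
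Hence $\mathbb EV_k(s)\le k+1$. Taking $t=c\log T/c_\Theta$ gives
$$\mathbb P\bigl(z^\top\hat\Sigma^{(k)}_sz>\mu_{\rm hi}-\delta/4\bigr)\le(T+1)\,T^{-c\delta/(4c_\Theta)}.$$
The same argument with the signs reversed treats the threshold $\mu_{\rm lo}+\delta/4$. If both thresholds are respected on a fixed, sufficiently fine net of unit vectors, the matrix lies in $\Theta$. For $S\le T^{n+1}$, choose $c_\Theta$ small and take a union bound.

Under Assumption 2 the union over cells is unnecessary. Only the visited cell can be the first to leave $\Theta$. Since $x_k$ is independent of $V_k$, we have $\mathbb EV_{k+1}(s(x_k))\le k+2$. Moreover, given the states, every unprojected estimate is a convex combination of matrices with bounded second moments. The last claim follows by Cauchy–Schwarz. ∎

Now impose Assumption 2 and let $\Pi$ be the identity. Define a walk $\sigma_K,\sigma_{K-1},\dots$ on the cells, running backward from time $K$. Given the states, a walk in cell $s$ at time $k\ge1$ does one of three things:

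- it is absorbed, with probability $\alpha_{k-1}\mathbf 1[x_{k-1}\in C_s]$;
- it moves to $s'\ne s$, with probability $\alpha_{k-1}\kappa_{k-1}(s,s')$;
- otherwise it stays in $s$.

If it is absorbed at this step, set $(Z,\zeta)=(x_{k-1},k)$. It is *alive* at times $K,\dots,\zeta$, or at $K,\dots,0$ if never absorbed. In the latter case we set $g(Z)=0$ for every $g$. Unrolling (2) for the walk started at $(s,K)$ gives
$$\hat\Sigma^{(K)}_s=\sum_{k=1}^K\omega_k\,w_{k-1}w_{k-1}^\top+\sum_{s'}\omega_{0,s'}\hat\Sigma^{(0)}_{s'}.\tag{6}$$
Here $\omega_k$ and $\omega_{0,s'}$ are the probabilities of $\{\zeta=k\}$ and $\{\sigma_0=s'\}$ given the states.

Let $\mathbb P_{s,K}$ be the law of the walk averaged over the states. It is a killed Markov chain with step matrices $I-\alpha_{k-1}(\mathcal L_{k-1}+P)$, where $P=\operatorname{diag}(p_s)$. Given its path and absorption time, $Z$ is uniform on the last cell. Write $\mathbb E^g$ for expectation under the field $(\bar\mu+g)I$, and put
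$$e_0(s,K)=\mathbb E^0\bigl|(\hat\Sigma^{(K)}_s)_{11}-\bar\mu\bigr|.$$

**Lemma 2 (Bias and Noise in Terms of the Walk).** *Whenever $(\bar\mu+g)I\in\mathcal H$,*
$$\mathbb E^g(\hat\Sigma^{(K)}_s)_{11}-\mathbb E^0(\hat\Sigma^{(K)}_s)_{11}=\mathbb E_{s,K}\,g(Z).\tag{7}$$
*If all cells have volume at most $1/2$, then every measurable $\mathcal W$ satisfies*
$$\mathbb P_{s,K}\bigl((Z,\zeta)\in\mathcal W\bigr)\le C\,e_0(s,K)\sqrt{1+|\mathcal W|}.\tag{8}$$

*Proof.* The law of the states, and hence of the weights in (6), does not depend on the field. This proves (7).

Under $\mathbb E^0$, the residuals are i.i.d. and independent of the states. Symmetrization and the inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$, applied given the states, yield $e_0(s,K)\ge c\,\mathbb E(\sum_k\omega_k^2)^{1/2}$.

Let $N$ count the indices $k$ with $(x_{k-1},k)\in\mathcal W$, and let $F=\{(Z,\zeta)\in\mathcal W\}$. By Cauchy–Schwarz and then Jensen's inequality,
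$$\mathbb E\Bigl(\sum_k\omega_k^2\Bigr)^{1/2}\ge\mathbb E\bigl[N^{-1/2}\mathbf 1_F\bigr]\ge\frac{\mathbb P(F)}{\sqrt{\mathbb E[N\mid F]}}.$$

The probability of a path, given the states, is a product of functions of single states. So the states remain independent given the path and its absorption time. A step that stays in cell $s'$ contributes a factor $b-\alpha\mathbf 1_{C_{s'}}$, with $b\ge\alpha$ by (3). The corresponding state has conditional density at most $1/(1-p_{s'})\le2$. All other states except $Z$ remain uniform. Since $F$ depends only on the path and $(Z,\zeta)$, we get $\mathbb E[N\mid F]\le1+2|\mathcal W|$. ∎

### B. Limits of Diffusion Designs

Inequality (8) says that an accurate estimate must spread its absorption over a large space-time region. We show that small bias limits how quickly the walk can spread.

In Lemmas 3 and 4, Assumptions 1 and 2 hold, $\Pi$ is the identity, and $\mathcal R_T\le\epsilon$ with $\epsilon$ sufficiently small. Start the walk at $(s(X),K)$, where $X\in\mathbb T^n$ and $K\in\{1,\dots,T\}$ are independent and uniform. The starting point has law $\nu(s,k)=p_s/T$. Rescaling $g$ and applying (4) and (7), we obtain for every smooth complex $g$
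$$\mathbb E\bigl|\mathbb E_{s(X),K}\,g(Z)-g(X)\bigr|\le C\epsilon\|g\|_\gamma.\tag{9}$$

Let $\Phi(x)=(e^{2\pi ix_1},\dots,e^{2\pi ix_n})$. For all $y\in\mathbb C^n$ and $R>0$,
$$\operatorname{vol}\{x:|\Phi(x)-y|\le R\}\le CR^n.\tag{10}$$
Define $\chi_k(s)=\mathbb E_{s,k}\Phi(Z)$ and the local error
$$e(s,k)=e_0(s,k)+\frac1{p_s}\int_{C_s}|\Phi(x)-\chi_k(s)|\,dx.$$
By (4) and (9), $\int e\,d\nu\le C\epsilon$. Hence the set $B_\rho=\{(s,k):e(s,k)>\rho\}$ satisfies
$$\nu(B_\rho)\le C\epsilon/\rho.\tag{11}$$
A cell of volume above $1/2$ would have $e(s,k)\ge c$ for all $k$, by (10). So there is no such cell, and (8) applies.

**Lemma 3 (Localization).** *The walk is absorbed with probability at least $1-C\epsilon$, and $\mathbb E|\Phi(Z)-\Phi(X)|\le C\epsilon^{1/\gamma}$.*

*Proof.* The first claim is (9) with $g=1$. For integers $0\le j<N$, applying (9) to $g(x)=e^{2\pi ijx_1}$ gives
$$\bigl|1-\mathbb E[e^{2\pi ij(Z_1-X_1)};\ \text{absorbed}]\bigr|\le C\epsilon N^\gamma.$$
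The average of $e^{2\pi ijt}$ over these $j$ has modulus at most $1$, and at most $1/2$ when $\operatorname{dist}(t,\mathbb Z)\ge1/N$. Thus absorption with $Z_1$ at distance at least $1/N$ from $X_1$ has probability at most $C\epsilon N^\gamma$. The other coordinates are treated in the same way. Since $\gamma>1$, the tail bound $\min\{1,C\epsilon t^{-\gamma}\}$ has integral at most $C\epsilon^{1/\gamma}$. ∎

Set $M_k=\chi_k(\sigma_k)$ while the walk is alive, and $M_k=\Phi(Z)$ afterward. In the order $k=K,\dots,0$, this is a bounded martingale ending at $\Phi(Z)$. By Lemma 3 and (9), we can fix a constant $\ell_1$ such that $H=\ell_1\epsilon^{1/\gamma}$ satisfies
$$\mathbb E|M_0-M_K|\le H/100,\qquad\mathbb E|\Phi(Z)-\Phi(X)|\le H/100.$$
Let $\mathcal E$ be the event that the walk is absorbed and
$$|\Phi(Z)-\Phi(X)|\le H,\qquad\max_k|M_k-M_K|\le H,\qquad e(s(X),K)\le\ell_2\epsilon.$$
For a large constant $\ell_2$, the Markov and Doob inequalities give $\mathbb P(\mathcal E)\ge0.9$. For a set $G$ of cell-time pairs, write
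$$\mathcal A(G)=\mathbb P\bigl(\mathcal E,\ (\sigma_\zeta,\zeta)\in G\bigr).$$

**Lemma 4 (Absorption in Inaccurate and Accurate Cells).** *Let $0<\rho\le H$. Then*
$$\mathcal A(B_\rho)\le C\epsilon+C\sqrt{T\epsilon^3H^n/\rho}.\tag{12}$$
*If $e\le\rho$ on $G$, then*
$$\mathcal A(G)\le CH^2/\rho+C\sqrt{\nu^*\,T\rho^nH^2},\tag{13}$$
*where $\nu^*=1$ in general, and $\nu^*=\nu(G\cup B_\rho)$ under detailed balance.*

*Proof.* For (12), condition on $(X,K)$ and apply (8) to
$$\mathcal W_X=\{(z,j):(s(z),j)\in B_\rho,\ |\Phi(z)-\Phi(X)|\le H\}.$$
On $\mathcal E$ we have $e_0(s(X),K)\le\ell_2\epsilon$. By Fubini's theorem, (10) and (11), $\mathbb E|\mathcal W_X|\le CTH^n\epsilon/\rho$. Jensen's inequality gives (12).

To prove (13), we cover the relevant part of the path by a controlled number of small windows.

**Step 1: Volume near the path.** Define
$$v(s,k)=\operatorname{vol}\{z:(s(z),k)\in G,\ |\Phi(z)-\chi_k(s)|\le4\rho\},\qquad\mathcal V=\mathbb E\sum_{k\ge1\ \text{alive}}v(\sigma_k,k).$$
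We claim that $\mathcal V\le C\nu^*T\rho^n$. For $\nu^*=1$, this follows from (10).

Under detailed balance, each matrix $I-\alpha_k\mathcal L_k$ preserves the law $(p_s)$. The walk is therefore alive in $s$ at time $k$ with probability at most $p_s$, and $\mathcal V\le\sum_{s,k}p_sv(s,k)$. Pairs in $B_\rho$ contribute at most $CT\rho^n\nu(B_\rho)$.

If $e(s,k)\le\rho$, then $|\Phi-\chi_k(s)|\le2\rho$ on at least half of $C_s$. For fixed $(z,k)$, the cells of this kind with $|\Phi(z)-\chi_k(s)|\le4\rho$ therefore have total volume at most
$$2\operatorname{vol}\{x:|\Phi(x)-\Phi(z)|\le6\rho\}\le C\rho^n.$$
By Fubini's theorem, they contribute at most $CT\rho^n\nu(G)$. This proves the claim.

**Step 2: Windows and segments.** Put $J=H^2/\rho^2\ge1$ and $V=1+\mathcal V/J$. For $(s,k)\in G$, let
$$\mathcal W(s,k)=\{(z,j):k'\le j\le k,\ (s(z),j)\in G,\ |\Phi(z)-\chi_k(s)|\le3\rho\}.$$
Here $k'\ge1$ is the largest integer for which this set has measure at least $V$, and $k'=1$ if there is none. Thus $|\mathcal W(s,k)|\le V+1$.

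Call a time $k\ge1$ *active* if the walk is alive, $(\sigma_k,k)\in G$, and $|M_k-M_K|\le H$. In the order of the walk, open a segment at the first active time $k$, with window $\mathcal W(\sigma_k,k)$. Close it at the first subsequent time $j$ at which the walk is no longer alive, or $j<k'$, or $|M_j-M_k|>\rho$. The segment covers the times $k,\dots,j+1$. Repeat from time $j$. All openings and closings are stopping times, and every active time is covered.

**Step 3: Counting segments.** The function $\varphi(y)=\sqrt{H^2+|y|^2}-H$ is convex and at most $|y|$. Its Hessian is at least $I/(12H)$ on $\{|y|\le2H\}$. Hence
$$\varphi(y+d)-\varphi(y)-\langle\nabla\varphi(y),d\rangle\ge\frac{\rho^2}{24H}\qquad\text{if }|y|\le H,\ |d|\ge\rho,$$
because the left side is nondecreasing along rays in $d$. The submartingale $\varphi(M_k-M_K)$ starts at zero and has final mean at most $H$. By optional stopping, the expected number of segments closing with $|M_j-M_k|>\rho$ is at most $24J$.

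Any other segment, unless it is the last, covers all of $k,\dots,k'$ and has $k'>1$. Along it $|M_i-M_k|\le\rho$, so
$$\sum_{i=k'}^kv(\sigma_i,i)\ge|\mathcal W(\sigma_k,k)|\ge V.$$
The expected number of such segments is at most $\mathcal V/V\le J$. The expected total is therefore at most $26J$.

**Step 4: Absorption.** On the event defining $\mathcal A(G)$, the time $\zeta$ is active. Condition on a path for which $\zeta$ is active. Then $Z$ is uniform on the last cell, so $|\Phi(Z)-M_\zeta|\le2\rho$ with probability at least $1/2$. In that case $(Z,\zeta)$ lies in the window of the segment covering $\zeta$. Applying the strong Markov property and (8) at each opening gives
$$\mathcal A(G)\le2\cdot26J\cdot C\rho\sqrt{V+2}\le C\rho\bigl(J+\sqrt{J\mathcal V}\bigr).$$
Together with Step 1, this is (13). ∎

**Theorem 1 (Lower Bounds).** *Under Assumptions 1 and 2, for large $T$, every admissible design in a class of Table I satisfies*
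$$\mathcal R_T\ge c\,T^{-1/a(\vartheta)},$$
*with the value of $\vartheta$ listed for that class.*

*Proof.* By Lemma 1 we may take $\Pi$ to be the identity. It suffices to show that, for small $\epsilon$ and large $T$, the bound $\mathcal R_T\le\epsilon$ implies $T\ge c\,\epsilon^{-a(\vartheta)}$.

Put $t=H/\epsilon$. Then $t\to\infty$ as $\epsilon\to0$, and $\epsilon^2H^nt^{-\vartheta}\asymp\epsilon^{a(\vartheta)}$. Since $\gamma\le2$, we also have $H^2\le C\epsilon$. Let $\rho_0=\ell_3\epsilon$, with the constant $\ell_3$ so large that the first term in (13) is at most $0.01$ at $\rho=\rho_0$.

**Class $\mathcal D_{\rm all}$.** Take $\rho=\rho_0t^\vartheta$. Since $\vartheta<1$, we have $\rho\le H$ for small $\epsilon$. Add (12) to (13) with $G=\{e\le\rho\}$:
$$0.8\le C\sqrt{T\epsilon^2H^nt^{-\vartheta}}+C\sqrt{T\epsilon^2H^nt^{\,2-n+n\vartheta}}.$$
The two powers of $t$ agree for $\vartheta=(n-2)/(n+1)$, which proves the claim.

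**Class $\mathcal D_{\rm rev}$.** Let $\rho_j=2^j\rho_0$, and stop at a level $\rho\asymp\rho_0t^\vartheta$, again at most $H$. Split $\{e\le\rho\}$ into $G_0=\{e\le\rho_0\}$ and $G_j=\{\rho_{j-1}<e\le\rho_j\}$. At level $j$, (11) gives $\nu^*\le C\epsilon/\rho_j$; for $j=0$ this holds because $\ell_3$ is fixed. Both terms of (13) sum geometrically over $j$, so
$$\mathcal A(\{e\le\rho\})\le0.02+C\sqrt{T\epsilon\rho^{n-1}H^2}.$$
Adding (12) gives
$$0.8\le C\sqrt{T\epsilon^2H^nt^{-\vartheta}}+C\sqrt{T\epsilon^2H^nt^{\,2-n+(n-1)\vartheta}}.$$
The powers agree for $\vartheta=(n-2)/n$.

**Class $\mathcal D_{\rm eq}$.** We may assume $T\le\epsilon^{-n-2}$. The live walk is uniform over the cells. Step $j$ absorbs it with probability $h_j=A/(j+k_0)\le1/2$, where $A=\bar\alpha/S$. Lemma 3 gives
$$C\epsilon\ge\prod_{j<T}(1-h_j)\ge\tfrac12\exp\bigl(-2A(1+\log T)\bigr).$$
Hence $A\ge A_0:=1/(4n+8)$ for small $\epsilon$.

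Fix $\eta\in(0,1)$. If $k-1+k_0\ge\eta T$, then $h_j\ge\eta h_{k-1}/2$ for all $j\le T$, and so
$$\mathbb P(\zeta=k)=\frac1T\sum_{K=k}^Th_{k-1}\prod_{j=k}^{K-1}(1-h_j)\le\frac2{\eta T}.$$
Other times $k$ exist only if $k_0<\eta T$. To reach one, the walk must either start at $K\le\sqrt\eta\,T$ or survive all steps $j\in[\eta T+1,\sqrt\eta\,T-1]$, where $h_j\ge A_0/(2j)$. For large $T$, it follows that
$$\mathcal A(B_{\rho_0})\le\sqrt\eta+2\eta^{A_0/4}+\frac2\eta\,\nu(B_{\rho_0}).$$
Choose $\eta$ small and then enlarge $\ell_3$, so that the right side is at most $1/2$. Now (13) with $G=\{e\le\rho_0\}$ gives $T\ge c\,\epsilon^{-n}H^{-2}\asymp\epsilon^{-a(n-2)}$.

**Class $\mathcal D_{\rm none}$.** Since $\mathbb P(\mathcal E)\ge0.9$, some starting point $(s,K)$ has $e(s,K)\le\ell_2\epsilon$ and absorption probability at least $1/2$. The walk never leaves $s$. With probability at least $1/4$, it is therefore absorbed in $\{|\Phi-\chi_K(s)|\le2\ell_2\epsilon\}$. By (8) and (10), $1/4\le C\epsilon\sqrt{1+T\epsilon^n}$. Thus $T\ge c\,\epsilon^{-n-2}=c\,\epsilon^{-a(n)}$. ∎

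### C. Matching Designs

We use one construction for the three classes with diffusion. Choose powers of two $\epsilon\asymp T^{-1/a(\vartheta)}$ and $H\asymp\epsilon^{1/\gamma}$. Choose a further power of two $b\ge1$, with
$$b=1\ \text{ for }\mathcal D_{\rm eq},\qquad b\asymp(H/\epsilon)^{1/n}\ \text{ for }\mathcal D_{\rm rev},\qquad b\asymp(H/\epsilon)^{1/(n+1)}\ \text{ for }\mathcal D_{\rm all}.$$
Set $\phi=b^{2-n}$, $\rho=\epsilon/\phi$ and $p=\rho^n$. Let $\lambda=\phi p$ for $\mathcal D_{\rm rev}$, and $\lambda=p$ otherwise. Substitution in (5) shows that, for large $T$,
$$b\rho\le H,\qquad p\le H^2\le C\epsilon,\qquad T\lambda H^2\asymp1,\qquad T\phi H^n\ge c\,\epsilon^{-2}.\tag{14}$$

**Cells.** The *collectors* are the cubes of side $\rho$ centered on
$$\Gamma=\bigl((\rho\mathbb Z)^2\times(b\rho\mathbb Z)^{n-2}\bigr)/\mathbb Z^n.$$
They form parallel two-dimensional sheets of total volume $\phi$. Cut the rest of the torus into *readouts*, which are cubes of side $r$. Here $r$ is the largest power of two with $r\le\epsilon$ and $r^n\le\epsilon^2/T$. There are no readouts when $b=1$ or $n=2$. In every case $S\le T^{n+1}$ for large $T$. We label cells by their centers.

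**Kernel.** Let $\Lambda(z)=\prod_i(1-|z_i|/H)_+$ and $N=\phi H^n/p$. The lattice spacings divide $H$, and hat functions reproduce affine functions. Using the shortest representative of $y-x$, we therefore have, for every $x$,
$$\sum_{y\in\Gamma}\Lambda(y-x)=N,\qquad\sum_{y\in\Gamma}(y-x)\Lambda(y-x)=0.\tag{15}$$
For a collector $y$ and a readout $x$, set
$$\kappa(y,y\pm\rho\mathbf e_i)=\frac{pH^2}{\rho^2}\quad(i=1,2),\qquad\kappa(x,y)=\frac{\lambda\Lambda(y-x)}N.$$
For $\mathcal D_{\rm rev}$, add the return rates $\kappa(y,x)=(r^n/p)\kappa(x,y)$, which give detailed balance. All other rates are zero.

The total return rate $\lambda'$ is the same for every collector. It is zero outside $\mathcal D_{\rm rev}$, and in $\mathcal D_{\rm rev}$ it is at most $\lambda H^n/(pN)=p$. Every row sum of $\kappa$ is thus at most $5H^2$.

**Steps.** By (1), the density $q_k$ of $x_k$ on $\mathbb T^n$ given $\mathcal F_{k-1}$ is a periodized Gaussian with covariance in $\Theta$; we put $q_0=1$. By compactness, there is a constant $Q\ge1$ with
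$$1/Q\le q_k\le Q,\qquad|\nabla q_k|\le Q.\tag{16}$$
Take
$$\alpha_k=\frac{6Q}{\lambda(k+k_0)},\qquad k_0=\frac{6Q\log T}{c_\Theta\lambda}.\tag{17}$$
The projected design is admissible for large $T$, with any initial values in $\Theta_0$. For a fixed starting time $K$, define
$$U_k=\prod_{j=k}^{K-1}\Bigl(1-\frac{\alpha_j\lambda}3\Bigr)\le\Bigl(\frac{k+k_0}{K+k_0}\Bigr)^2.$$
In particular, $\alpha_{k-1}U_k\le C/(\lambda K)$. Writing $\iota_k=(k_0/(k+k_0))^2$, we have $U_0\le\iota_K$ and, by (14),
$$\frac1T\sum_{k=1}^T\iota_k\le\frac{k_0}T\le CH^2\log T\le C\epsilon\log T.\tag{18}$$

**Lemma 5 (Survival and Variance).** *The averaged walk started at $(s,K)$, $1\le K\le T$, is alive at time $k$ with probability at most $\frac32U_k$. Moreover,*
$$\sum_{k=1}^K\alpha_{k-1}^2\sum_{s'}p_{s'}\,\mathbb P_{s,K}(\sigma_k=s')^2\le\frac{CT}K\Bigl(\epsilon^2+\mathbf 1[s\text{ is a collector}]\,\rho^2\log T\Bigr).\tag{19}$$

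*Proof.* Give weight $1$ to readouts, $2/3$ to collectors, and $0$ to an absorbed walk. Since $\lambda,\lambda'\le p$, a step of size $\alpha$ multiplies the expected weight by at most $1-\alpha\lambda/3$. This proves the survival bound.

Readouts $s'$ contribute at most $r^nT\le\epsilon^2$ to (19). On collectors, write $\mathbb P_{s,K}(\sigma_k=\cdot)=g_k+h_k$, where $g_k$ comes from paths that have been in a readout.

The collector block of the step matrix is symmetric and nonnegative, with row sums at most $1-\alpha p$. Hence $d_k=\max\{\|g_k\|_1,N\|g_k\|_\infty\}$ obeys
$$d_{k-1}\le(1-\alpha_{k-1}p)\,d_k+\tfrac32\alpha_{k-1}\lambda U_k,\qquad d_K=0.$$
Induction gives $d_k\le9\lambda U_k/(4p)$. By (14),
$$p\sum_k\alpha_{k-1}^2\|g_k\|_2^2\le\frac pN\sum_k\alpha_{k-1}^2d_k^2\le\frac C{pNK}=\frac C{\phi H^nK}\le\frac{CT\epsilon^2}K.$$

The term $h_k$ vanishes unless $s$ is a collector. In that case it is the law of a killed walk on one sheet. Its Fourier multipliers, indexed by $m\in\mathbb Z^2\cap(-\frac1{2\rho},\frac1{2\rho}]^2$, are
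$$1-\alpha_j\Bigl(p+\lambda'+\frac{4pH^2}{\rho^2}\sum_{i=1}^2\sin^2(\pi\rho m_i)\Bigr).$$
They lie in $[0,1-\alpha_j\theta_m]$, where $\theta_m=p(1+H^2|m|^2)$. By Parseval's identity,
$$p\sum_k\alpha_{k-1}^2\|h_k\|_2^2\le p\rho^2\sum_m\sum_k\alpha_{k-1}^2\prod_{j=k}^{K-1}(1-\alpha_j\theta_m)^2.$$
Bound one copy of the product by $U_k$. The other telescopes:
$$\sum_k\alpha_{k-1}\theta_m\prod_{j=k}^{K-1}(1-\alpha_j\theta_m)\le1.$$
The contribution of $h_k$ is therefore at most
$$\frac{C\rho^2}{\lambda K}\sum_m\frac1{1+H^2|m|^2}\le\frac{C\rho^2\log T}{\lambda H^2K}\le\frac{CT\rho^2\log T}K.\qquad∎$$

**Theorem 2 (Matching Upper Bounds).** *Under Assumptions 1 and 2, for large $T$, each class of Table I contains a projected design with a time-invariant kernel and harmonic steps for which*
$$\mathcal R_T\le C\,T^{-1/a(\vartheta)}\log T.$$

*Proof.* By Lemma 1 we may analyze the unprojected recursion. Consider first the three designs above.

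**Step 1: Variance.** Center the data term of (2) given the earlier pairs $(x_j,w_j)$. This gives
$$\hat\Sigma^{(k+1)}=\bigl(I-\alpha_k(\mathcal L+P)\bigr)\hat\Sigma^{(k)}+\alpha_k\Bigl(\int_{C_s}\Sigma_w\Bigr)_s+\alpha_k\xi_k,$$
where $\xi_k$ is a martingale difference. Only one cell is visited per step, and the estimates have bounded second moments. Thus, for deterministic weights $g$,
$$\mathbb E\Bigl\|\sum_sg_s\xi_k(s)\Bigr\|^2\le C\sum_sp_sg_s^2.\tag{20}$$
By orthogonality, the variance of $\hat\Sigma^{(K)}_s$ is at most a constant times the left side of (19).

**Step 2: Bias.** Lift the center of the walk's current cell to $\mathbb R^n$, and replace it by $Z$ upon absorption. This process is a martingale. Jumps from readouts are centered by (15). Jumps from collectors are centered because the design is symmetric about each point of $\Gamma$. Finally, $Z$ is uniform on a cube.

The sum $\sum_k\alpha_{k-1}p\,\mathbb P_{s,K}(\sigma_k\text{ is a collector})$ is an absorption probability, so it is at most one. The walk therefore makes, in expectation, at most $4H^2/\rho^2$ jumps within sheets, one jump to a readout, and two jumps from readouts. Its mean squared displacement is at most $CH^2$.

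Taylor's formula about the starting center has remainder at most $C$ times the displacement to the power $\gamma$, and its linear term has mean zero. By (6) and the survival bound,
$$\bigl\|\mathbb E\hat\Sigma^{(K)}_s-\Sigma_w(s)\bigr\|\le CH^\gamma+CU_0\le C\epsilon+C\iota_K.$$

**Step 3: Averaging.** Replacing $\Sigma_w(x)$ by its value at the cell center costs at most $C(\phi\rho+r)\le C\epsilon$ on average. Since collectors have total volume $\phi$ and $\phi\rho=\epsilon$, the expected error at time $K$ is at most
$$C\epsilon\sqrt{(T/K)\log T}+C\iota_K.$$
Average over $K$ and use (18).

For $\mathcal D_{\rm none}$, take cubes of side $\epsilon\asymp T^{-1/(n+2)}$ and the steps (17) with $\lambda=p=\epsilon^n$. The bias is at most $C(\epsilon+\iota_K)$. The variance is at most $Cp\sum_k\alpha_{k-1}^2U_k^2\le CT\epsilon^2/K$. Since $k_0/T\le C\epsilon^2\log T$, the same averaging completes the proof. ∎

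**Remark 2 (The Standard Grid Kernel).** In $\mathcal D_{\rm eq}$ one may use all $2n$ grid neighbors at the same rate, as in the default kernel of [2]. The extra directions only decrease the normalized Fourier sum in Lemma 5, and they change the bias bound by a constant. With suitable tuning, that kernel is therefore optimal within $\mathcal D_{\rm eq}$ up to the logarithm.

### D. Closed-Loop Guarantee

In closed loop, visitation depends on the estimate and need not have a stationary law. The design for $\mathcal D_{\rm all}$ needs only the one-step bounds (16).

**Theorem 3 (Every Plant and Controller).** *Under Assumption 1, for large $T$, the projected design constructed for $\mathcal D_{\rm all}$ satisfies*
$$\mathcal R_T\le C\,T^{-1/a(\vartheta)}\log T,\qquad\vartheta=\frac{n-2}{n+1},$$
*for every measurable $f$ and every causal controller in (1). The constant does not depend on $f$ or on the controller. No admissible design has a better exponent uniformly over all plants and controllers.*

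*Proof.* The last claim follows from Theorem 1 and Remark 1. For the upper bound, recall that $\lambda=p$ and that collectors take no input from readouts.

**Step 1: Error recursion.** Write $I_k(s)=\mathbf 1[x_k\in C_s]$ and $\hat\Sigma^{(-1)}=\hat\Sigma^{(0)}$. The estimates are bounded, and the row sums of $\kappa$ are at most $C\epsilon$. Hence, for $k\ge1$,
$$\|\hat\Sigma^{(k)}_s-\hat\Sigma^{(k-1)}_s\|\le C\epsilon+CI_{k-1}(s),\qquad\mathbb E[I_k(s)I_{k-1}(s)]\le Q^2p_s^2\le Cp_s\epsilon.\tag{21}$$

Let $\tilde\Sigma$ be the convolution of $\Sigma_w$ with a smooth, even, compactly supported probability density at scale $H$. Then $\|\tilde\Sigma-\Sigma_w\|\le C\epsilon$ and $\|\nabla^2\tilde\Sigma\|\le CH^{\gamma-2}$. In particular, $\|\mathcal L\tilde\Sigma\|\le Cp\epsilon$ on $\Gamma$.

For a collector $y$, set $D_k(y)=\hat\Sigma^{(k)}_y-\tilde\Sigma(y)$. Split its data term as
$$I_k(y)\bigl(w_kw_k^\top-\Sigma_w(x_k)\bigr)+I_k(y)\bigl(\Sigma_w(x_k)-\hat\Sigma^{(k-1)}_y\bigr)+I_k(y)\bigl(\hat\Sigma^{(k-1)}_y-\hat\Sigma^{(k)}_y\bigr).$$
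The first term is centered given $\mathcal F_k$. The third has expected norm at most $Cp\epsilon$, by (21). Given $\mathcal F_{k-1}$, the second has mean
$$-p\,\bar q_k(y)D_{k-1}(y)+O(p\epsilon),$$
where $\bar q_k(y)$ is the average of $q_k$ over the cell. Here we used $\int_{C_y}q_k(\Sigma_w-\Sigma_w(y))=O(p\rho^\gamma)$, which follows from (16) and the symmetry of the cube.

Replacing $D_{k-1}$ by $D_k$ costs at most $Cp\epsilon$ in expectation. By Lemma 1 and Cauchy–Schwarz, the correction made by the projection has expected norm at most $C\alpha_kT^{-2}\le C\alpha_kp\epsilon$. Writing $[D]=\sup_y\mathbb E\|D(y)\|$, we obtain
$$D_{k+1}=(I-\alpha_k\mathcal L-\alpha_kp\,\bar q_k)D_k+\alpha_k\xi_k+\alpha_kp\,F_k,\qquad[F_k]\le C\epsilon.\tag{22}$$
The noise $\xi_k$ is the sum of two martingale-difference sequences, each satisfying (20).

**Step 2: Comparison with uniform visitation.** Define
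$$W_{k+1}=(I-\alpha_k\mathcal L-\alpha_kp)W_k+\alpha_k\xi_k,\qquad W_0=0.$$
For large $T$, the matrix in (22) is nonnegative. It is dominated entrywise by the deterministic matrix $I-\alpha_k\mathcal L-(\alpha_kp/Q)I$. Therefore
$$[D_{k+1}-W_{k+1}]\le\Bigl(1-\frac6{k+k_0}\Bigr)[D_k-W_k]+\frac C{k+k_0}\bigl([W_k]+[F_k]\bigr).\tag{23}$$
When (23) is unrolled to time $K$, the forcing at time $k$ has weight at most $C(k+k_0)^5/(K+k_0)^6$. Put $\tau_k=\sqrt{T\log T/(k+1)}$. Summing these weights shows that, for any $\Delta>0$ and $k\le T$,
$$[W_k]+[F_k]\le C(\Delta\tau_k+\iota_k)\ \text{ for all }k\quad\Longrightarrow\quad[D_k]\le C(\Delta\tau_k+\iota_k).\tag{24}$$
Lemma 5 and (20) give $[W_k]\le C\rho\tau_k$. Hence $[D_k]\le C(\rho\tau_k+\iota_k)$.

**Step 3: Cancellation between sheets.** For $x\in\mathbb T^n$, let
$$\bar D_k(x)=N^{-1}\sum_{y\in\Gamma}\Lambda(y-x)D_k(y),$$
and define $\bar W_k$ in the same way. This averaging commutes with $\mathcal L$, acting on $x$ through the shifts $\pm\rho\mathbf e_1,\pm\rho\mathbf e_2$. On its support, $|\bar q_k(y)-q_k(x)|\le CH$. Thus $\bar D_k$ satisfies (22) with coefficient $q_k(x)$, averaged noise, and forcing of size at most
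$$C\epsilon+CH[D_k]\le C(\epsilon\tau_k+\iota_k).$$
The last inequality uses $H\rho\le H^2\le C\epsilon$.

The averaging weights have squared $\ell^2$ norm at most $1/N$. The propagator of $W$ from time $k$ to time $K$ has $\ell^2$ operator norm at most $U_k$. By (20),
$$\mathbb E\|\bar W_K(x)\|^2\le\frac{Cp}N\sum_k\alpha_{k-1}^2U_k^2\le\frac C{pNK}\le\frac{CT\epsilon^2}K.$$
Applying Step 2 with the supremum taken over $x$ gives $[\bar D_k]\le C(\epsilon\tau_k+\iota_k)$.

**Step 4: Readouts and the current state.** By (15), the weighted average of $\tilde\Sigma$ around $x$ is $\tilde\Sigma(x)+O(\epsilon)$. A readout's own data term has expected norm at most $Cr^n\le Cp\epsilon$. Its error $E_k=\mathbb E\|\hat\Sigma^{(k)}_x-\tilde\Sigma(x)\|$ therefore obeys
$$E_{k+1}\le(1-\alpha_kp)E_k+C\alpha_kp\,(\epsilon+[\bar D_k]).$$
The summation used for (24) gives $E_k\le C(\epsilon\tau_k+\iota_k)$.

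Finally, $\hat\Sigma^{(k-1)}$ is $\mathcal F_{k-1}$-measurable. By (21), (16) and $\phi\rho=\epsilon$,
$$\mathbb E\bigl\|\hat\Sigma^{(k)}_{s(x_k)}-\Sigma_w(x_k)\bigr\|\le C\epsilon+Q\int_{\mathbb T^n}\mathbb E\bigl\|\hat\Sigma^{(k-1)}_{s(x)}-\Sigma_w(x)\bigr\|\,dx\le C(\epsilon\tau_k+\iota_k).$$
Average over $k$ and use (18). ∎

## V. Numerical Comparison

Table II evaluates (5) for $\gamma=2$; no simulations were run. An entry $a$ means that, under uniform exploration, average error $\epsilon$ requires a horizon of order $\epsilon^{-a}$, up to logarithmic factors.

**Table II. Horizon exponents for $\gamma=2$.**

| $n$ | $\mathcal D_{\rm none}$ | $\mathcal D_{\rm eq}$ | $\mathcal D_{\rm rev}$ | $\mathcal D_{\rm all}$ | Classical $a(0)$ |
|---|---|---|---|---|---|
| 2 | 4 | 3 | 3 | 3 | 3 |
| 3 | 5 | 4 | 3.667 | 3.625 | 3.5 |
| 4 | 6 | 5 | 4.25 | 4.2 | 4 |
| 12 | 14 | 13 | 8.417 | 8.385 | 8 |

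The experiments of [2] use planar grids, and in the plane the three classes with diffusion have the same exponent. In higher dimensions, $\mathcal D_{\rm eq}$ saves exactly one power of $1/\epsilon$ over $\mathcal D_{\rm none}$. Unequal cells come within half a power of the classical exponent in every dimension.

## VI. Discussion

**Why unequal cells help.** A cell must be small to report the field accurately. A small cell is rarely visited, so each of its samples receives a large weight and creates a spike that diffusion must remove. Collectors separate these two tasks. They are less accurate than readouts, but they occupy little volume, and readouts average the errors of many sheets.

**The cost of detailed balance.** The exponent gap between $\mathcal D_{\rm rev}$ and $\mathcal D_{\rm all}$ is
$$\Bigl(1-\frac1\gamma\Bigr)\frac{n-2}{n(n+1)}.$$
It is positive for $n\ge3$ and never exceeds $1/20$. The lower bound uses detailed balance only through invariance of $(p_s)$. It therefore also holds for nonreversible kernels that preserve the visitation measure.

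**The cost of the recursion itself.** Under Assumption 2, the kernel average $k^{-1}\sum_{j<k}H^{-n}\Lambda(x_j-x)w_jw_j^\top$ has bias $O(H^\gamma)$ and variance $O(1/(kH^n))$. It attains the exponent $a(0)$. The gap for $n\ge3$ is thus specific to (2), where a sample enters one cell and reaches the others only through averages of reported estimates.

**Limitations.** The field is static and periodic, and the lower bounds use Assumption 2. They do not cover data-dependent designs or projected recursions with large steps. A factor $\log T$ separates the upper and lower bounds. The gains concern the average error (4), and they disappear as $\gamma\downarrow1$, the Lipschitz setting of [2]. Our designs use $T$ and $\gamma$, have many cells and long-range edges, and need not satisfy the additional tuning conditions of [2, Theorem 1]. The constant $Q$ can be very large when the noise is small relative to the period. We make no claim about stability or task reward.

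## VII. Conclusion

For static periodic fields of smoothness $1<\gamma\le2$ under uniform exploration, we have determined the learning exponent of the cell-wise diffusion estimator in four classes of admissible designs (Theorems 1 and 2). The best exponent is also attained in every closed loop of the form (1) (Theorem 3).

Within this setting, the results give three asymptotic design rules.

- **(R1)** In the plane, equal cells and nearest-neighbor diffusion suffice.
- **(R2)** For $n\ge3$, use sparse sheets of large collectors with small readouts between them.
- **(R3)** For the best exponent when $n\ge3$, let readouts copy collectors without feeding back into them.
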